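# Limits of Lagrangian Relaxation and Subnetwork Decomposition Bounds in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lagrangian relaxation bounds the optimal expected revenue in network revenue management by a sum of single-leg value functions. A natural way to tighten it is to use larger, possibly overlapping, subnetworks. We determine how much any such bound can gain over the deterministic linear program when the network is fixed and the capacities are proportional to the number of time periods $\tau$. We assume that the arrival probabilities follow positive continuous profiles, that the linear program sells a local itinerary on each leg, and that each leg has either a positive price in every optimal dual solution or a zero-fare local itinerary. The gain is then $\Theta(\sqrt\tau)$, $\Theta(\log\tau)$ or $O(1)$, and the set of optimal dual solutions tells which. We also find the exact coefficient of $\sqrt\tau$. For hub-and-spoke networks with at least three spokes, we give an open subset of the directionally symmetric data on which the deterministic linear program is off by $\Theta(\sqrt\tau)$ but Lagrangian relaxation gains only $O(1)$. On these data, even using all subnetworks that omit a single leg gains only $\Theta(\log\tau)$.

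---

Upper bounds are the usual yardstick for a network revenue management policy, and the simplest one comes from the deterministic linear program. Topaloglu (2009) obtains a bound by relaxing the requirement that the legs of an itinerary be accepted together. The relaxed problem splits into one dynamic program per leg. He proves that this bound is never looser than the deterministic linear program. In all 48 of his hub-and-spoke test problems, it also beats the randomized linear program of Talluri and van Ryzin (1999). One may hope that replacing single legs by groups of legs removes most of the remaining gap.

In this paper, we find out how far this idea can go as capacities and demands grow. We allow any family of subnetworks and any function of the remaining capacities on each subnetwork at each time period. The only requirement is that the sum of these functions satisfy the optimality equation as an inequality, which is how such methods certify an upper bound. Our lower bounds rest on the following observation. The itineraries that the linear program accepts only in part can be used to move the remaining capacities around at no cost. The linear program errs by order $\sqrt\tau$ only because of directions in which such moves are impossible. If no subnetwork contains one of these directions, then each subnetwork looks fully controllable and the decomposition misses almost all of the error.

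Our work is closest to the literature on approximate linear programs. Adelman (2007) uses affine value function approximations. Kunnumkal and Talluri (2016) show that separable piecewise-linear approximations give exactly the Lagrangian bound; see also Vossen and Zhang (2015). Zhang, Samiedaluie and Zhang (2022) attach basis functions to itineraries, and Laumer and Barz (2023) attach them to subnetworks. Sums of functions of a few state variables are also standard for factored Markov decision processes; see Guestrin, Koller, Parr and Venkataraman (2003). The revenue management papers above establish reductions, orderings among bounds and numerical improvements. We are not aware of earlier work that determines the order of the improvement for a general family of subnetworks.

Much more is known about the optimal expected revenue itself. It is within $O(\sqrt\tau)$ of the deterministic linear program (Gallego and van Ryzin 1997), and within $O(1)$ under nondegeneracy (Jasin and Kumar 2012). Under stationary arrivals, Reiman and Wang (2008) show that it is within $o(\sqrt\tau)$ of the randomized linear program. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) improve this to $O(1)$. We borrow from this literature the idea of running a static randomized policy and correcting it late in the horizon. We also use Lindeberg's classical idea of exchanging random vectors with matching moments inside a smooth function.

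Our contributions are as follows. All of them hold under the scaling in Section 1 and Assumption 1 in Section 2. 1) We find the coefficient of $\sqrt\tau$ in the best bound for any family of subnetworks (Theorem 1). For Lagrangian relaxation, it is given by the best axis-parallel box inside the set of optimal dual solutions. 2) For capacities proportional to $\tau$, we show that the gain over the deterministic linear program has exactly three possible orders, and we give the condition for each (Theorem 2). 3) We construct hub-and-spoke problems on which every decomposition into proper subnetworks removes a vanishing fraction of the gap, whereas the randomized linear program removes almost all of it (Theorem 3). These problems are degenerate, but the degeneracy survives all small perturbations that treat the two directions of travel alike.

Section 1 defines the bounds. Section 2 describes the optimal dual solutions, and Section 3 derives inequalities that every bound must obey. Section 4 computes the square root term. Section 5 establishes the three orders. Section 6 treats hub-and-spoke networks.

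## 1 Problem Formulation

We work with the model of Topaloglu (2009). The legs are $\mathcal L=\{1,\dots,m\}$ and the itineraries are $\mathcal J$. Itinerary $j$ has fare $f_j\ge0$ and consumes $a_j=(a_{ij})_{i\in\mathcal L}\in\mathbb Z^m_+$. The matrix with columns $a_j$ is $A$. An itinerary is *local* to leg $i$ if $a_j$ is the unit vector $e_i$. One request arrives in each period $t=1,\dots,\tau$, independently across periods, and it is for itinerary $j$ with probability $p_{jt}$. A dummy itinerary with $a_j=0$ and $f_j=0$ may stand for no request.

We fix continuous, strictly positive functions $\pi_j$ on $[0,1]$ that sum to one, a vector $\rho>0$ and a vector $\gamma\in\mathbb R^m$. The arrival probabilities and initial capacities are
$$p_{jt}=\tau\int_{(t-1)/\tau}^{t/\tau}\pi_j(v)\,dv,\qquad c=\lfloor\tau\rho+\sqrt\tau\,\gamma\rfloor .$$
We let $\bar p_j=\int_0^1\pi_j$, so that the expected demand for itinerary $j$ is $\tau\bar p_j$. Throughout, $\tau$ is large and $|\cdot|$ applied to a vector is the maximum norm. The letter $C$ denotes a constant that may change from line to line. It depends on the fixed data but not on $\tau$.

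The state space is $\mathcal X=\{x\in\mathbb Z^m:0\le x\le c\}$. We call functions $G_1,\dots,G_{\tau+1}$ on $\mathcal X$ a *supersolution* if $G_{\tau+1}\ge0$ and
$$G_t(x)\ge\sum_jp_{jt}\max\big\{f_ju+G_{t+1}(x-ua_j):u\in\{0,1\},\ ua_j\le x\big\}\tag{1}$$
for all $x$ and $t\le\tau$. The value functions $V_t$ satisfy (1) with equality and $V_{\tau+1}=0$. By iterating (1), we see that every feasible policy started from state $x$ at period $t$ satisfies
$$G_t(x)\ge\mathbb E\big\{\text{revenue in periods }t,\dots,t'-1\ +\ G_{t'}(x_{t'})\big\},\tag{2}$$
where $x_{t'}$ is its state at period $t'$. In particular, $G_t\ge V_t\ge0$.

Let $\mathcal S$ be a family of subsets of $\mathcal L$ whose union is $\mathcal L$. We call its members *subnetworks*. A function is *$\mathcal S$-separable* if it is a sum of terms, each depending only on the coordinates in one subnetwork. The best bound available from $\mathcal S$ is
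$$U(\mathcal S)=\min\{G_1(c):G\text{ is a supersolution and every }G_t\text{ is }\mathcal S\text{-separable}\}.\tag{3}$$
We have $U(\{\mathcal L\})=V_1(c)$. A lower bound on $U(\mathcal S)$ applies to every method that produces such a supersolution, whatever its basis functions or multipliers.

Lagrangian relaxation is one such method. Given multipliers $\lambda_{ijt}$, let $\vartheta^\lambda_{it}$ be the value functions of the problem on leg $i$ alone, with fare $\lambda_{ijt}$ for itinerary $j$ at period $t$. The relaxation uses
$$V^\lambda_t(x)=\sum_{t'=t}^\tau\sum_jp_{jt'}\Big[f_j-\sum_i\lambda_{ijt'}\Big]^++\sum_i\vartheta^\lambda_{it}(x_i).\tag{4}$$
This is a supersolution, because making the same decision on all legs is one of the options in the relaxed problem. Let $\mathcal S_1$ be the family of single legs and $U^{LR}=\min_\lambda V_1^\lambda(c)$. Then $U^{LR}\ge U(\mathcal S_1)$.

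We need a standard test for separability; see Kuo, Sloan, Wasilkowski and Woźniakowski (2010). Let $x^T$ be $x$ with the coordinates outside $T$ set to zero. Inclusion and exclusion give
$$g=\sum_{T\subseteq\mathcal L}g_T,\qquad g_T(x)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g(x^{T'}).\tag{5}$$
The term $g_T$ depends only on the coordinates in $T$, and it vanishes if $g$ ignores one of them. Hence $g$ is $\mathcal S$-separable if and only if $g_T=0$ whenever $T$ lies in no subnetwork. In particular, separability is preserved by pointwise limits.

## 2 The Deterministic Linear Program

The deterministic linear program has the value $\zeta^*=\max\{f\cdot w:Aw\le c,\ 0\le w\le\tau\bar p\}$. For each $\mu\ge0$, the affine functions $\mu\cdot x+\sum_{t'\ge t}\sum_jp_{jt'}[f_j-a_j\cdot\mu]^+$ form a supersolution, so duality gives $U(\mathcal S)\le\zeta^*$. We call $\zeta^*-U(\mathcal S)$ the *gain* of $\mathcal S$.

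The limiting linear program and its dual are
$$\zeta=\max_{0\le y\le1}\Big\{\sum_j\bar p_jf_jy_j:\sum_j\bar p_jy_ja_j\le\rho\Big\}=\min_{\mu\ge0}\Big\{\rho\cdot\mu+\sum_j\bar p_j[f_j-a_j\cdot\mu]^+\Big\}.\tag{6}$$
We have $\zeta^*=\tau\zeta+O(\sqrt\tau)$, and $\zeta^*=\tau\zeta+O(1)$ when $\gamma=0$. Let $F$ be the polytope of optimal dual solutions in (6), and define
$$h(z)=\min_{\mu\in F}\mu\cdot z,\qquad D=\operatorname{span}\{\mu-\mu':\mu,\mu'\in F\}.$$

Every linear program with an optimal solution has a strictly complementary pair of optimal solutions (Goldman and Tucker 1956). We fix such a pair $y,\mu^*$ for (6). Thus $y_j=1$, $0<y_j<1$ or $y_j=0$ according to whether $f_j-a_j\cdot\mu^*$ is positive, zero or negative. The slack $\sigma=\rho-\sum_j\bar p_jy_ja_j$ has $\sigma_i>0$ exactly when $\mu_i^*=0$. We call the itineraries in $\mathcal J_0=\{j:0<y_j<1\}$ *marginal*.

The following assumption is in force for the rest of the paper.

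**Assumption 1** *For every leg $i$, (a) some itinerary $j$ local to $i$ has $y_j>0$, and (b) either $\mu_i>0$ for all $\mu\in F$, or some itinerary local to $i$ has fare zero.*

Part (b) says that each leg is either scarce or has a way to discard seats. We call $k\in\mathbb R^{\mathcal J}$ *admissible* if $k_j\le0$ whenever $y_j=1$ and $k_j\ge0$ whenever $y_j=0$. Admissible vectors are the possible changes to the planned sales.

**Proposition 1** *(i) We have*
$$F=\{\mu\in\mathbb R^m:\ a_j\cdot\mu\le f_j\text{ if }y_j>0,\quad a_j\cdot\mu\ge f_j\text{ if }y_j<1\}.\tag{7}$$
*Moreover, $\mu\cdot\sigma=0$ on $F$, $D^\perp=\operatorname{span}\{a_j:j\in\mathcal J_0\}$, and $\mu^*+d\in F$ for all small $d\in D$.*

*(ii) For each $v\in\mathbb Z^m$, there is an admissible integer vector $k$ with $Ak=v$, $|k|\le C(1+|v|)$ and $f\cdot k\ge h(v)-C$.*

**Proof** Let $F'$ be the right side of (7). By complementary slackness, $F$ consists of the points of $F'$ with $\mu_i\ge0$ and $\mu_i\sigma_i=0$ for all $i$.

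Suppose that leg $i$ has a zero-fare local itinerary $j$. Then $y_j<1$, so $\mu_i\ge0$ on $F'$. If $\sigma_i>0$, then $\mu_i^*=0$, so $j$ is marginal and $\mu_i=0$ on $F'$. Both conditions therefore hold automatically for such a leg. Each remaining leg has $\sigma_i=0$ and $\mu_i>0$ on $F$. If some $\mu\in F'$ were outside $F$, then we could move from $\mu^*$ toward $\mu$ until the price of a remaining leg first reaches zero. That point would be in $F$, a contradiction. This proves (7). The other claims in (i) follow because the inequalities for $j\notin\mathcal J_0$ are strict at $\mu^*$.

For (ii), let $b=\max_i\sum_ja_{ij}$. By (7) and duality, the problem $\max\{f\cdot k:Ak=v+b\mathbf 1,\ k\text{ admissible}\}$ has the value $h(v+b\mathbf 1)\ge h(v)$. A basic optimal solution of its standard form has norm at most $C(1+|v|)$. Rounding this solution toward zero gives an admissible integer $k$ with $0\le Ak-v\le2b\mathbf 1$. We remove the excess by decreasing the coordinates of the local itineraries in Assumption 1(a). This preserves admissibility and changes $f\cdot k$ by at most $C$. □

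We now *mark* each request for itinerary $j$ with probability $y_j$, independently of everything else. Let $\xi_t=a_j$ if period $t$ has a marked request for $j$, and let $\xi_t=0$ if the request is unmarked. We define
$$\xi_{t:t'}=\xi_t+\dots+\xi_{t'-1},\qquad\bar x_t=\tau\rho-\mathbb E\,\xi_{1:t}=\tau\sigma+\mathbb E\,\xi_{t:\tau+1},\qquad R_t=\sum_{t'=t}^\tau\sum_jp_{jt'}f_jy_j .$$
Here $\bar x_t$ is the planned state and $R_t$ is the planned remaining revenue, with $R_1=\tau\zeta$.

Fix a constant $\eta>0$ such that $p_{jt}y_j\ge2\eta$ whenever $y_j>0$ and $p_{jt}(1-y_j)\ge2\eta$ whenever $y_j<1$. Some itinerary has $y_j<1$. Otherwise $0\in F$, and Assumption 1(b) would give a zero-fare itinerary, which cannot have $y_j=1$. Hence $\xi_t$ takes each of the values $0,e_1,\dots,e_m$ with probability at least $2\eta$, and $\operatorname{Cov}(\xi_t)\succeq4\eta^2I$. The matrix $\Gamma=\lim\operatorname{Cov}(\xi_{1:\tau+1})/\tau$ exists as a limit of Riemann sums and is positive definite. We let $Z$ be a centered normal vector with covariance $\Gamma$.

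Finally, suppose that a function $H$ satisfies $\min_{\mu\in F}a_j\cdot\mu\le H(x)-H(x-a_j)\le\max_{\mu\in F}a_j\cdot\mu$ for all $j$. By (7), accepting the marked requests is optimal against $H$, so
$$\sum_jp_{jt}\max\{f_j+H(x-a_j),H(x)\}=R_t-R_{t+1}+\mathbb E\,H(x-\xi_t).\tag{8}$$

## 3 Inequalities for Supersolutions

In this section, we apply (2) to three policies. The results hold for every supersolution $G$, with constants that do not depend on $G$.

**Proposition 2** *(i) For all $x\in\mathcal X$, we have $G_t(x)\ge R_t-C\big(|x-\bar x_t|+\sqrt{\tau+1-t}\big)$.*

*(ii) There are constants $\delta>0$ and $n_0$ such that $G_{t'}(x')\le2G_t(x)$ whenever $n=t'-t\ge n_0$, $x,x'\in\mathcal X$, $|x-\bar x_t|\le\delta n$ and $|x'-\bar x_{t'}|\le\delta n$.*

**Proof** For (i), accept every marked request that fits. At most $\sum_i[(\xi_{t:\tau+1})_i-x_i]^+$ marked requests are lost. The claim follows because $\xi_{t:\tau+1}$ has mean at most $\bar x_t$ and covariance $O(\tau+1-t)$.

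For (ii), let $P_j=\sum_{r=t}^{t'-1}p_{jr}$. Put $q^0_j=\lfloor y_jP_j-\delta n\rfloor$ if $y_j>0$, and $q_j^0=0$ otherwise. Take $k$ from Proposition 1 for $v=x-x'-Aq^0$. Since $\bar x_t-\bar x_{t'}=\sum_jy_jP_ja_j$, we have $|k|\le C_1\delta n$ for $n\ge1/\delta$, where $C_1$ does not depend on $\delta$.

Choose $\delta$ with $(C_1+2)\delta\le2\eta$ and let $q=q^0+k$. Then $Aq=x-x'$, and admissibility and the definition of $\eta$ give $0\le q_j\le P_j-\delta n$. Accepting the first $q_j$ requests for each $j$ is feasible. By Hoeffding's inequality, this policy ends at $x'$ with probability at least $1/2$ when $n$ is large. The claim follows from (2) and $G\ge0$. □

Let $\epsilon=\min\{\eta,\delta/2\}$. For a period $t$ whose remaining time $s=\tau+1-t$ satisfies $1/\epsilon\le s\le\tau/2$, define the box
$$B_t=\{x\in\mathbb Z^m:|x-\bar x_t|\le\epsilon s\}.$$
Since $2\eta s\mathbf 1\le\bar x_t\le\tau\rho-\eta\tau\mathbf 1$, this box is contained in $\mathcal X$. For $x\in\mathbb Z^m$, let $\tilde G_t(x)$ be the value of $G_t$ at the coordinatewise projection of $x$ onto $B_t$, and let $M_t=\max\tilde G_t$. If $G_t$ is $\mathcal S$-separable, then so is $\tilde G_t$.

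The next proposition lets us shift the state without changing the random part of the consumption.

**Proposition 3** *Let $n=t'-t>0$ and suppose that $B_{t'}$ is defined. Let $x\in\mathcal X$, let $k$ be an admissible integer vector with $|k|\le\eta n$, and put $X'=x-Ak-\xi_{t:t'}$. Then*
$$G_t(x)-R_t\ge f\cdot k+\mathbb E\,\tilde G_{t'}(X')-R_{t'}-C(M_{t'}+n)\big(n^{-2}+\mathbb P\{X'\notin B_{t'}\}\big).\tag{9}$$

**Proof** We accept marked requests and reject unmarked ones, with two exceptions. If $k_j>0$, then we accept the first $k_j$ unmarked requests for $j$. If $k_j<0$, then we reject the first $-k_j$ marked requests for $j$. A request that does not fit is always rejected.

By Hoeffding's inequality, enough requests arrive to make all of the exceptions, except with probability $O(n^{-2})$. If they do and $X'\in B_{t'}$, then every intended sale fits and the final state is $X'$. The quantity inside the expectation in (2) then equals the total fare of the marked requests plus $f\cdot k+\tilde G_{t'}(X')$. On the complementary event, this expression is at most $C(M_{t'}+n)$, whereas the quantity in (2) is nonnegative. Taking expectations gives (9). □

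## 4 The Square Root Term

Let $\mathcal G(\mathcal S)$ be the set of $\mathcal S$-separable functions $g$ on $\mathbb R^m$ with $g(0)=0$ and
$$g(z)-g(z')\ge h(z-z')\qquad\text{for all }z,z'.\tag{10}$$
These functions are uniformly Lipschitz, and their gradients lie in $F$ wherever they exist. By (5) and the Arzelà-Ascoli theorem, the minimum below is attained.

**Theorem 1** *Under Assumption 1, for every $\mathcal S$ and $\gamma$,*
$$\lim_{\tau\to\infty}\frac{U(\mathcal S)-\tau\zeta}{\sqrt\tau}=\min_{g\in\mathcal G(\mathcal S)}\mathbb E\,g(\gamma-Z).$$

**Proof** Given $g\in\mathcal G(\mathcal S)$, define the $\mathcal S$-separable functions
$$G_t(x)=R_t+\sqrt\tau\;\mathbb E\,g\big((x-\tau\sigma-\xi_{t:\tau+1})/\sqrt\tau\big).\tag{11}$$
By (10), identity (8) applies to $G_{t+1}$, which gives (1). Also, $G_{\tau+1}(x)\ge h(x-\tau\sigma)=h(x)\ge0$ on $\mathcal X$. Thus $G$ is a supersolution. By the central limit theorem and the boundedness of second moments, $(G_1(c)-\tau\zeta)/\sqrt\tau\to\mathbb E\,g(\gamma-Z)$. This proves the upper bound.

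For the lower bound, let $G$ be optimal in (3). Fix $\theta_0\in(1/2,1)$, and write $t(\theta)=\lceil\theta\tau\rceil$ and $t_0=t(\theta_0)$. For $\theta\in[\theta_0,1)$, define the $\mathcal S$-separable function
$$\psi^\tau_\theta(z)=\tau^{-1/2}\Big[\mathbb E\,\tilde G_{t(\theta)}\big(\lfloor\bar x_{t_0}+\sqrt\tau z\rfloor-\xi_{t_0:t(\theta)}\big)-R_{t(\theta)}\Big].$$
Proposition 2(ii) gives $M_{t(\theta)}\le2G_1(c)=O(\tau)$, so $\psi^\tau_\theta=O(\sqrt\tau)$ everywhere.

Fix $\theta<\theta'$ and let $|z|,|z'|\le\tau^{1/4}$. Take $k$ from Proposition 1 for $v=\lfloor\bar x_{t_0}+\sqrt\tau z\rfloor-\lfloor\bar x_{t_0}+\sqrt\tau z'\rfloor$. Then $|k|=O(\tau^{3/4})$ and $f\cdot k\ge\sqrt\tau\,h(z-z')-C$. We apply (9) between $t(\theta)$ and $t(\theta')$, starting from the random state in the definition of $\psi_\theta^\tau(z)$. The resulting $X'$ is the random state in the definition of $\psi^\tau_{\theta'}(z')$. Both states lie in their boxes except with probability $O(\tau^{-2})$. Hence, uniformly in such $z$ and $z'$,
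$$\psi^\tau_\theta(z)\ge\psi^\tau_{\theta'}(z')+h(z-z')-o(1).\tag{12}$$

Let $Z^\tau=(c-\xi_{1:t_0}-\bar x_{t_0})/\sqrt\tau$. Using (9) from period 1 with $k=0$ gives $(U(\mathcal S)-\tau\zeta)/\sqrt\tau\ge\mathbb E\,\psi^\tau_{\theta_0}(Z^\tau)-o(1)$. The probability that $|Z^\tau|>\tau^{1/4}$ decays faster than any power of $\tau$. Therefore, for each $\theta>\theta_0$ and each finite set $\mathcal Z\subset\mathbb Q^m$, (12) yields
$$\frac{U(\mathcal S)-\tau\zeta}{\sqrt\tau}\ge\mathbb E\max_{z'\in\mathcal Z}\big\{\psi^\tau_\theta(z')+h(Z^\tau-z')\big\}-o(1).\tag{13}$$
The left side is bounded above, so $\psi^\tau_\theta(z')$ is bounded above for each fixed $\theta>\theta_0$ and $z'$. Proposition 2(i) gives the lower bound $\psi^\tau_\theta(z')\ge-C(|z'|+\sqrt{1-\theta_0})-o(1)$, where $C$ does not depend on $\theta$ or $\theta_0$.

Pass to a subsequence along which the left side of (13) tends to its lower limit and $\psi_\theta^\tau(z)\to\psi_\theta(z)$ for all rational $\theta\in(\theta_0,1)$ and $z\in\mathbb Q^m$. By (12), $\psi_\theta(z)$ is nonincreasing in $\theta$. Let $g(z)$ be its finite limit as $\theta\uparrow1$. Letting $\theta'\uparrow1$ and then $\theta\uparrow1$ in the limit of (12) shows that $g$ satisfies (10) on $\mathbb Q^m$. It therefore extends continuously to $\mathbb R^m$, and the extension is $\mathcal S$-separable by (5). Thus $g-g(0)\in\mathcal G(\mathcal S)$ and $g(0)\ge-C\sqrt{1-\theta_0}$.

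The vector $Z^\tau$ converges in distribution to $\gamma-Z_0$, where $Z_0$ is normal and can be coupled with $Z$ so that $\mathbb E|Z-Z_0|\le C\sqrt{1-\theta_0}$. We take the limit in (13), use $\psi_\theta\ge g$, and let $\mathcal Z$ increase to $\mathbb Q^m$. Since $\sup_{z'\in\mathbb Q^m}\{g(z')+h(z-z')\}=g(z)$, monotone convergence gives
$$\liminf_{\tau\to\infty}\frac{U(\mathcal S)-\tau\zeta}{\sqrt\tau}\ge\mathbb E\,g(\gamma-Z_0)\ge\min_{g'\in\mathcal G(\mathcal S)}\mathbb E\,g'(\gamma-Z)-C\sqrt{1-\theta_0}.$$
Letting $\theta_0\uparrow1$ completes the proof. □

Every $g\in\mathcal G(\mathcal S)$ satisfies $g\ge h$, and $h$ itself satisfies (10). Taking $\mathcal S=\{\mathcal L\}$, we obtain
$$V_1(c)=\tau\zeta+\sqrt\tau\;\mathbb E\,h(\gamma-Z)+o(\sqrt\tau).$$
For stationary arrivals, this special case also follows from the known results cited in the introduction. Since $Z$ has full support, we conclude that $U(\mathcal S)-V_1(c)=o(\sqrt\tau)$ if and only if $h$ is $\mathcal S$-separable.

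The randomized linear program always has this accuracy. Its bound $U^{RLP}\ge V_1(c)$ is the expected value of the deterministic linear program with $\tau\bar p$ replaced by the realized demands. By (7), the dual objective of that program at $\mu\in F$ is the total fare of the marked requests plus $\mu\cdot(c-\xi_{1:\tau+1})$. Hence
$$U^{RLP}\le\tau\zeta+\mathbb E\,h(c-\xi_{1:\tau+1})=V_1(c)+o(\sqrt\tau).\tag{14}$$

Lagrangian relaxation, in contrast, captures only a box inside $F$.

**Proposition 4** *If $\gamma=0$, then*
$$\lim_{\tau\to\infty}\frac{\zeta^*-U^{LR}}{\sqrt\tau}=\frac1{\sqrt{2\pi}}\max\Big\{\sum_i\sqrt{\Gamma_{ii}}\,(u_i-l_i):\ l\le u,\ \prod_i[l_i,u_i]\subseteq F\Big\}.$$

**Proof** Let $g=\sum_ig_i\in\mathcal G(\mathcal S_1)$ with $g_i(0)=0$. Let $l_i$ and $u_i$ be the infimum and supremum of $g_i'$ where it exists. Every vector $(g_i'(z_i))_{i\in\mathcal L}$ lies in the closed convex set $F$, so the box $\prod_i[l_i,u_i]$ does too. Moreover, $g(z)\ge\sum_ih_i(z_i)$ with $h_i(z_i)=\min\{l_iz_i,u_iz_i\}$. Conversely, $\sum_ih_i\in\mathcal G(\mathcal S_1)$ for every box in $F$. Since $\mathbb E\,h_i(-Z_i)=-(u_i-l_i)\sqrt{\Gamma_{ii}/(2\pi)}$, Theorem 1 gives the formula with $U(\mathcal S_1)$ in place of $U^{LR}$.

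As $U^{LR}\ge U(\mathcal S_1)$, it remains to find multipliers for a given box. Put $\lambda_{ijt}=a_{ij}u_i$ if $y_j>0$, and $\lambda_{ijt}=a_{ij}l_i$ otherwise. By (7), $a_{ij}l_i=a_{ij}u_i$ for marginal $j$, and $[f_j-\sum_i\lambda_{ijt}]^+=y_j(f_j-\sum_i\lambda_{ijt})$ for all $j$. On leg $i$, accepting the marked requests is optimal against any function with slopes in $[l_i,u_i]$. Backward induction gives
$$\vartheta^\lambda_{it}(x_i)\le\sum_{t'\ge t}\sum_jp_{jt'}y_j\lambda_{ijt'}+\mathbb E\,h_i\big(x_i-\tau\sigma_i-(\xi_{t:\tau+1})_i\big).$$
By (4), $V^\lambda$ is at most the supersolution (11) for $g=\sum_ih_i$. □

## 5 The Three Possible Orders of the Gain

In this section, we take $\gamma=0$. A pair of legs $(i,i')$ is *covered* if some subnetwork contains both. Every pair $(i,i)$ is covered. We consider two conditions.

**(A)** Some nonzero $d\in D$ has its support inside a subnetwork.

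**(B)** Some nonzero positive semidefinite matrix $Q$ has all of its columns in $D$ and vanishes at every uncovered pair.

Condition (A) implies (B), as we can take $Q=dd^\top$.

We first show that, when (A) fails, randomly changing the sales of the marginal itineraries makes every $\mathcal S$-separable function smooth. Fix a constant $\beta>0$, to be chosen later. An *$n$-perturbation* is a random vector $\kappa\in\mathbb Z^{\mathcal J}$ that vanishes outside $\mathcal J_0$. Its other coordinates are independent, and each is a sum of $m+4$ independent uniform variables on $\{-\lfloor\beta n\rfloor,\dots,\lfloor\beta n\rfloor\}$.

**Proposition 5** *Suppose that (A) fails. Let $u:\mathbb Z^m\to[0,M]$ be $\mathcal S$-separable and let $n=t'-t$. Put $\hat u(x)=\mathbb E\,u(x-A\kappa-\xi_{t:t'})$, where $\kappa$ is an independent $n$-perturbation. Let $Y$ and $Y'$ be random vectors in $\mathbb Z^m$ with the same mean and with fourth central moments $O(n^2)$. Then*
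$$|\mathbb E\,\hat u(Y)-\mathbb E\,\hat u(Y')|\le CMn^{-1}.$$
*If $\operatorname{Cov}(Y)-\operatorname{Cov}(Y')$ is $O(1)$ at every covered pair, then the bound improves to $CMn^{-3/2}$.*

**Proof** Let $\Delta_i$ be the forward difference in coordinate $i$, and let $\Delta^r$ denote any product of $r\le3$ such operators. We claim that $|\Delta^r\hat u|\le CMn^{-r}$ everywhere. By (5), $u$ is a sum of terms $u_T$ with $|u_T|\le2^mM$, where each $T$ lies in a subnetwork. Let $\varphi$ be the probability mass function of the coordinates in $T$ of $A\kappa+\xi_{t:t'}$. It suffices to show that $\|\Delta^r\varphi\|_1\le Cn^{-r}$ for differences in these coordinates.

Let $\hat\varphi(\omega)$ be the characteristic function at $\omega\in[-\pi,\pi]^T$, and extend $\omega$ by zeros to $\mathbb R^m$. Because (A) fails, Proposition 1 gives $\max_{j\in\mathcal J_0}|a_j\cdot\omega|\ge|\omega|/C$. Choose a constant $\omega_0>0$ such that $|\omega|\le\omega_0$ implies $|a_j\cdot\omega|\le\pi$ for all $j$. At $v\in[-\pi,\pi]$, the characteristic function of one of our uniform variables has modulus at most $\min\{1,\pi/(\beta n|v|)\}$. Hence, for $|\omega|\le\omega_0$,
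$$|\hat\varphi(\omega)|\le C(1+n|\omega|)^{-m-4}.$$
For $|\omega|>\omega_0$, the characteristic function of each period's marked consumption has modulus bounded away from one, because each of the values $0,e_1,\dots,e_m$ has probability at least $2\eta$. Then $\hat\varphi(\omega)$ is exponentially small in $n$ and the same bound holds. Parseval's identity gives
$$\|\Delta^r\varphi\|_2^2\le C\int_{\mathbb R^T}|\omega|^{2r}(1+n|\omega|)^{-2m-8}\,d\omega\le Cn^{-2r-|T|}.$$
The support of $\Delta^r\varphi$ has $O(n^{|T|})$ points, so the Cauchy-Schwarz inequality proves the claim.

Let $x_0=\lfloor\mathbb EY\rfloor$. Let $q$ be the quadratic polynomial that has the same value, first differences and second differences as $\hat u$ at $x_0$. Summing the third differences along lattice paths gives $|\hat u(x)-q(x)|\le CM|x-x_0|^3/n^3$. The matrix $Q_0$ of the quadratic part of $q$ is $O(M/n^2)$. It vanishes at uncovered pairs, since $\Delta_i\Delta_{i'}\hat u=0$ for such pairs. As the means agree,
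$$\mathbb E\,\hat u(Y)-\mathbb E\,\hat u(Y')=\operatorname{tr}\big(Q_0[\operatorname{Cov}(Y)-\operatorname{Cov}(Y')]\big)+O(Mn^{-3/2}).$$
Both covariances are $O(n)$, and both claims follow. □

We now prove the main lower bound. We repeatedly halve the remaining time. In each phase, Proposition 5 lets us replace the accumulated fluctuations of the state by fresh ones at a small cost.

**Proposition 6** *If (A) fails, then $U(\mathcal S)\ge\tau\zeta-C\log\tau$. If (B) fails, then $U(\mathcal S)\ge\tau\zeta-C$.*

**Proof** Let $G$ be optimal in (3). Put $s_0=\tau$, $s_\ell=\lfloor s_{\ell-1}/2\rfloor$, $t_\ell=\tau+1-s_\ell$ and $n_\ell=s_{\ell-1}-s_\ell$. Let $K=O(\log\tau)$ be the last index with $s_K\ge\max\{n_0,4/\epsilon\}$. Write $\xi^\ell=\xi_{t_{\ell-1}:t_\ell}$ and $c_\ell=c-\mathbb E\,\xi_{1:t_\ell}$, so that $|c_\ell-\bar x_{t_\ell}|\le1$. Let $\kappa_\ell$ be an $n_\ell$-perturbation, with $\kappa_0=0$. We choose $\beta$ so small that we always have $|A\kappa_\ell|\le\epsilon s_\ell/2$ and $|\kappa_\ell-\kappa_{\ell-1}|\le\eta n_\ell/2$.

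*Step 1: a recursion.* For $\ell=1,\dots,K$, we use two random integer vectors that are specified in the later steps. The vector $Y'_\ell\in\mathbb Z^m$ has mean $c_{\ell-1}$. The vector $\chi_\ell\in\mathbb Z^{\mathcal J}$ has mean zero and vanishes outside $\mathcal J_0$. Both have fourth central moments $O(n_\ell^2)$. We set
$$W_0=c,\qquad W_\ell=Y'_\ell-\xi^\ell,\qquad Y_\ell=W_{\ell-1}-A\chi_\ell,\qquad X_\ell=W_\ell-A\kappa_\ell .$$
All of the vectors $Y'_\ell$, $\xi^\ell$ and $\kappa_\ell$ are independent, and $\chi_\ell$ depends only on $W_{\ell-1}$ and its own randomization. Define
$$\Phi_0=G_1(c)-\tau\zeta,\qquad\Phi_\ell=\mathbb E\,\tilde G_{t_\ell}(X_\ell)-R_{t_\ell}.$$

Fix $\ell$ and write $n=n_\ell$ and $M=M_{t_\ell}$. Let $\hat u(x)=\mathbb E\,\tilde G_{t_\ell}(x-A\kappa_\ell-\xi^\ell)$, so that $\Phi_\ell=\mathbb E\,\hat u(Y'_\ell)-R_{t_\ell}$. The vector $k=\chi_\ell+\kappa_\ell-\kappa_{\ell-1}$ is admissible and has mean zero. The pair $(X_{\ell-1},k)$ is independent of $\xi^\ell$, and
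$$X':=X_{\ell-1}-Ak-\xi^\ell=Y_\ell-A\kappa_\ell-\xi^\ell .$$
Let $\mathcal E$ be the event that $|k|>\eta n$, or that $\ell\ge2$ and $X_{\ell-1}\notin B_{t_{\ell-1}}$. By the fourth moment bounds, both $\mathcal E$ and $\{X'\notin B_{t_\ell}\}$ have probability $O(n^{-2})$.

Outside $\mathcal E$, we apply (9) conditionally on $(X_{\ell-1},k)$. On $\mathcal E$, we use $G\ge0$ and lose at most $C(M+n+|k|)$. Hölder's inequality gives $\mathbb E\{|k|\mathbf 1_{\mathcal E}\}=O(n^{-1/2})$. Since $\mathbb E\,f\cdot k=0$, we obtain
$$\Phi_{\ell-1}\ge\mathbb E\,\hat u(Y_\ell)-R_{t_\ell}-C(M+n)n^{-3/2}.$$
Proposition 5 now gives $\Phi_{\ell-1}\ge\Phi_\ell-C(M+n)n^{-\nu_\ell}$. We may always take $\nu_\ell=1$. We may take $\nu_\ell=3/2$ if $\operatorname{Cov}(Y_\ell)-\operatorname{Cov}(Y'_\ell)$ is $O(1)$ at the covered pairs.

By Proposition 2(ii), $M\le2(\Phi_{\ell-1}+R_{t_{\ell-1}})$, so $M\le Cn$ whenever $\Phi_{\ell-1}\le0$. Therefore $\min\{\Phi_{\ell-1},0\}\ge\min\{\Phi_\ell,0\}-Cn_\ell^{1-\nu_\ell}$. Since $\Phi_K\ge-R_{t_K}\ge-C$, summing gives
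$$U(\mathcal S)-\tau\zeta\ge-C-C\sum_{\ell=1}^Kn_\ell^{1-\nu_\ell}.\tag{15}$$

*Step 2: the first claim.* By a *rounding* of a vector, we mean that each coordinate is moved at random to an adjacent integer so that its conditional mean is unchanged. Rounding changes a covariance matrix by $O(1)$. Let $Y'_\ell$ be a rounding of $c_{\ell-1}$, and take $\chi_\ell=0$ and $\nu_\ell=1$. Then (15) gives the first claim.

*Step 3: the second claim.* Suppose that (B) fails, and let $\Pi$ be the orthogonal projection onto $D$. We claim that some symmetric matrix $\Lambda$ vanishes at all covered pairs and satisfies $d^\top\Lambda d>0$ for all nonzero $d\in D$. If not, then the subspace $\{\Pi\Lambda\Pi:\Lambda\text{ symmetric and zero at covered pairs}\}$ misses the open cone of positive definite forms on $D$. A separating hyperplane gives a nonzero $Q=\Pi Q\Pi\succeq0$ with $\operatorname{tr}(Q\Lambda)=0$ for all such $\Lambda$. This $Q$ satisfies (B), a contradiction.

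Let $\Omega_\ell=\operatorname{Cov}(\xi_{t_\ell:\tau+1})=O(s_\ell)$. After multiplying $\Lambda$ by a large constant, we have
$$P_\ell:=\Pi(s_\ell\Lambda-\Omega_{\ell-1})\Pi\succeq s_\ell\Pi .$$
Let $b$ be another large constant. We take $Y'_\ell$ to be a rounding of a normal vector with mean $c_{\ell-1}$ and covariance $P_\ell+bs_\ell(I-\Pi)$. We put $\chi_1=0$ and $\nu_1=1$. For $\ell\ge2$, we construct $\chi_\ell$ so that $\operatorname{Cov}(Y_\ell)=T+O(1)$, where
$$T=P_\ell+bs_\ell(I-\Pi)+n_\ell\Lambda .$$

The marginal itineraries cannot change the component of the state in $D$, but that component already has the right covariance. Indeed,
$$\Pi\operatorname{Cov}(W_{\ell-1})\Pi=P_{\ell-1}+\Pi(\Omega_{\ell-2}-\Omega_{\ell-1})\Pi+O(1)=\Pi(s_{\ell-1}\Lambda-\Omega_{\ell-1})\Pi+O(1)=\Pi T\Pi+O(1).$$
Write $T$ in blocks with respect to $D\oplus D^\perp$. We have $T_{11}\succeq s_\ell I$, so $T_{21}T_{11}^{-1}=O(1)$, and this matrix does not depend on $b$. For large $b$, the matrix $T_{22}-T_{21}T_{11}^{-1}T_{12}$ is therefore positive semidefinite. Let $Z'$ be an independent centered normal vector in $D^\perp$ with this covariance, and put
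$$w=\Pi(W_{\ell-1}-c_{\ell-1}),\qquad Y^\circ=c_{\ell-1}+w+T_{21}T_{11}^{-1}w+Z'.$$
Then $\operatorname{Cov}(Y^\circ)=T+O(1)$.

The vector $W_{\ell-1}-Y^\circ$ lies in $D^\perp$, has mean zero and has fourth moment $O(n_\ell^2)$. By Proposition 1, it equals $A\chi^\circ$, where $\chi^\circ$ vanishes outside $\mathcal J_0$ and is a fixed linear function of $W_{\ell-1}-Y^\circ$. We let $\chi_\ell$ be a rounding of $\chi^\circ$.

Now $\operatorname{Cov}(Y_\ell)-\operatorname{Cov}(Y'_\ell)=n_\ell\Lambda+O(1)$, which is $O(1)$ at the covered pairs. Thus $\nu_\ell=3/2$ for $\ell\ge2$. The numbers $n_\ell$ decrease geometrically, so the sum in (15) is bounded. □

The logarithm in Proposition 6 cannot be removed when (B) holds.

**Proposition 7** *If (B) holds, then $U(\mathcal S)\le\tau\zeta-(\log\tau)/C$.*

**Proof** Write $s=\tau+1-t$ and $\bar a=\max_{i,j}a_{ij}$. For a small constant $\alpha>0$, define
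$$H_t(x)=R_t+\mu^*\cdot(x-\bar x_t)-\alpha\,\frac{(x-\bar x_t)^\top Q(x-\bar x_t)}{s+1}-\alpha\sum_{r=t}^\tau\frac{\operatorname{tr}(Q\operatorname{Cov}(\xi_r))}{\tau+1-r}.$$
Expanding the square and using $Q\succeq0$ shows that
$$H_t(x)\ge R_t-R_{t+1}+\mathbb E\,H_{t+1}(x-\xi_t).\tag{16}$$
The gradient of $H_{t+1}$ is $\mu^*-2\alpha Q(x-\bar x_{t+1})/s$. Since $Q\sigma=0$, we have $Q\bar x_{t+1}=O(s)$. By Proposition 1, we can choose $\alpha$ so that this gradient lies in $F$ whenever $|x|\le\bar as$. In particular, $H_{t+1}$ is nondecreasing on that cube.

Let $G_t(x)=H_t(\hat x)$, where $\hat x_i=\min\{x_i,\bar as\}$. This function is $\mathcal S$-separable because $Q$ vanishes at uncovered pairs. For $u\in\{0,1\}$ with $ua_j\le x$, we have $\min\{x_i-ua_{ij},\bar a(s-1)\}\le\hat x_i-ua_{ij}$. Hence $G_{t+1}(x-ua_j)\le H_{t+1}(\hat x-ua_j)$, and applying (8) and (16) at $\hat x$ gives (1). Also, $G_{\tau+1}=H_{\tau+1}(0)=0$. Thus $G$ is a supersolution. Finally, $c\le\tau\rho=\bar x_1$ and $\operatorname{Cov}(\xi_r)\succeq4\eta^2I$ give $G_1(c)\le\tau\zeta-4\alpha\eta^2\operatorname{tr}(Q)\log\tau$. □

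**Theorem 2** *Under Assumption 1 and with $\gamma=0$, every family $\mathcal S$ satisfies*
$$\zeta^*-U(\mathcal S)=\begin{cases}\Theta(\sqrt\tau)&\text{if (A) holds,}\\ \Theta(\log\tau)&\text{if (B) holds and (A) fails,}\\ O(1)&\text{if (B) fails.}\end{cases}$$

**Proof** Recall that $U(\mathcal S)\le\zeta^*=\tau\zeta+O(1)$. If (A) holds, scale $d$ so that $\mu^*\pm d\in F$. Then $g(z)=\mu^*\cdot z-|d\cdot z|$ belongs to $\mathcal G(\mathcal S)$ and has $\mathbb E\,g(-Z)<0$. The limit in Theorem 1 is therefore finite and negative. The other two cases follow from Propositions 6 and 7. □

## 6 Hub-and-Spoke Networks

We now use the network structure from the experiments in Topaloglu (2009). There is one hub and there are $N$ spokes, each with an inbound and an outbound leg. Every origin-destination pair has a low-fare and a high-fare itinerary. Each itinerary is either local or connects an inbound leg to an outbound leg.

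Conditions (A) and (B) become combinatorial in this setting. Join two legs by an edge if a marginal itinerary uses both. Call a connected component of this graph *floating* if none of its legs has a marginal local itinerary.

**Proposition 8** *On a hub-and-spoke network, (A) holds if and only if some subnetwork contains a floating component. Condition (B) holds if and only if, for some floating component, all pairs of its legs are covered.*

**Proof** For a floating component $\mathcal K$, let $d^{\mathcal K}$ equal $1$ on its inbound legs, $-1$ on its outbound legs and $0$ elsewhere. By Proposition 1, these vectors form a basis of $D$. Their supports are disjoint, which gives the first claim.

A symmetric matrix with columns in $D$ has the form $\sum_{\mathcal K,\mathcal K'}q_{\mathcal K\mathcal K'}d^{\mathcal K}(d^{\mathcal K'})^\top$. If it is nonzero and positive semidefinite, then some $q_{\mathcal K\mathcal K}$ is positive, so the matrix is nonzero at every pair of legs in $\mathcal K$. Conversely, if all of these pairs are covered, then $Q=d^{\mathcal K}(d^{\mathcal K})^\top$ satisfies (B). □

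We next construct problems in which the whole network is one floating component. Let $N\ge3$, and let $\mathcal H$ be a graph on the spokes that consists of a spanning star and one more edge. The *base data* are as follows.

- Each low local fare is 3.
- The low fare between two spokes is 4 if they are adjacent in $\mathcal H$, and 5 otherwise.
- Each high fare is four times the corresponding low fare.
- Every itinerary has $\bar p_j=p=1/(2N(N+1))$.
- Both legs of a spoke with degree $r$ in $\mathcal H$ have $\rho_i=(2N-r/2)p$.

For $N=3$, the expected demand on every leg is 1.2 times $\tau\rho_i$.

We call data $(f,\bar p,\rho)$ *symmetric* if the two legs of each spoke have the same $\rho_i$ and each itinerary has the same $f_j$ and $\bar p_j$ as its reverse. This describes an airline whose aircraft and passengers make round trips.

**Theorem 3** *Let $N\ge3$ and $\gamma=0$. For all symmetric data sufficiently close to the base data, and for any positive continuous arrival profiles with the averages $\bar p_j$, the following statements hold.*

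*(i) We have $\zeta^*-V_1(c)=\Theta(\sqrt\tau)$ and $U^{RLP}-V_1(c)=o(\sqrt\tau)$.*

*(ii) We have $\zeta^*-U^{LR}=O(1)$.*

*(iii) If $\mathcal L\notin\mathcal S$, then $\zeta^*-U(\mathcal S)$ is $\Theta(\log\tau)$ when all pairs of legs are covered, and $O(1)$ otherwise. In either case, $U(\mathcal S)$ exceeds both $V_1(c)$ and $U^{RLP}$ by $\Theta(\sqrt\tau)$.*

**Proof** For the base data, let $\mu^*=2\cdot\mathbf 1$, let $y_j=1/2$ for the itineraries with fare 4, and let $y_j=1$ for all others. Every capacity constraint is tight, and this pair is optimal and strictly complementary.

The graph on the legs is the bipartite double cover of $\mathcal H$. It is connected because $\mathcal H$ is connected and contains a triangle. No local itinerary is marginal, so $\mathcal L$ is a floating component. Let $d$ equal $1$ on inbound legs and $-1$ on outbound legs. Complementary slackness gives $F=\{\mu^*+vd:-1\le v\le1\}$. All of these prices are at least one, so Assumption 1 holds.

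The unsigned incidence matrix of $\mathcal H$ is square and invertible, since $\mathcal H$ is connected, has $N$ edges and contains an odd cycle. After a small symmetric perturbation, we can therefore adjust the marginal $y_j$ symmetrically to keep every capacity tight. We can also adjust $\mu^*$ symmetrically to keep $a_j\cdot\mu^*=f_j$ for all marginal $j$. The strict inequalities persist. Hence the marginal itineraries are unchanged, and $F$ is a nearby segment of positive prices in the direction $d$.

Part (i) follows from Theorem 2 with $\mathcal S=\{\mathcal L\}$ and from (14). Part (iii) follows from Theorem 2, Proposition 8 and part (i). Part (ii) follows from (iii) and $U(\mathcal S_1)\le U^{LR}\le\zeta^*$, where the last inequality is Proposition 4 in Topaloglu (2009). □

For the base data with stationary arrivals, $h(z)=\mu^*\cdot z-|d\cdot z|$ and $d\cdot Z$ has variance $2/(N+1)$. The gains are then as follows.

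| Subnetworks | Gain over the deterministic linear program |
|---|---|
| Single legs | $O(1)$ |
| The legs of each itinerary | $O(1)$ |
| All sets of $r$ legs, for any $2\le r\le2N-1$ | $\Theta(\log\tau)$ |
| The whole network | $(2+o(1))\sqrt{\tau/(\pi(N+1))}$ |

The example also shows what a better approximation can look like. With $g=h$, the supersolution (11) is an affine function plus a function of the single number $d\cdot x$, which is the total inbound capacity minus the total outbound capacity. Its bound is within $o(\sqrt\tau)$ of $V_1(c)$. One nonlinear function of this number per period thus removes the leading error, which arbitrary functions of $2N-1$ legs cannot do.

## 7 Conclusions

We determined how much decomposition by subnetworks can tighten the deterministic linear program on a fixed network, with positive arrival profiles, capacities proportional to the horizon and Assumption 1. A decomposition gains order $\sqrt\tau$ exactly when one of its subnetworks contains a direction along which the optimal bid prices can move. Otherwise, its gain is logarithmic or bounded. On an open subset of symmetric hub-and-spoke data, the only such direction involves every leg, so enlarging the subnetworks leaves the leading error intact until the whole network is used.

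Our results are asymptotic and their constants depend on the network. They are therefore consistent with the strong numerical performance of Lagrangian relaxation at moderate capacities. They concern upper bounds only, and we make no claim about the revenues of the associated bid price policies.
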